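# Scale Chaos in GPTQ: White Noise in the Quantization Error Landscape and the Value of Scale Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The sensitivity of GPTQ to its quantization scale has been measured by searching for the best scale and taking a second difference of the loss there. We ask what such a search finds, and show that it finds an extreme value of a noise. For Gaussian weights of width $d$ and a randomly rotated, well-conditioned Hessian whose spectrum is not nearly flat, GPTQ is chaotic in the scale. A perturbation much smaller than $1/d$ changes no integer code, whereas one much larger than $1/d$ changes a constant fraction of them. For isotropic Gaussian calibration data we determine the resulting loss fluctuations, at every fixed bit-width and with clipping. They consist of a common Gaussian shift and white noise of amplitude $\sigma/\sqrt d$. At a nondegenerate optimum, exhaustive search beats the best deterministic scale by $(\sigma+o(1))\sqrt{3\log d/(2d)}$. The second difference at a grid-searched scale contains twice the search gain divided by the squared window. It estimates a curvature only for windows much wider than $(\log d/d)^{1/4}$.

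## 1 Introduction

Post-training quantization replaces a weight vector by a scale times a vector of small integers. Round-to-nearest (RTN) chooses each integer separately. GPTQ (Frantar et al., 2022) chooses them in sequence and passes each rounding error on to the remaining weights. The scale is usually set by a formula or by a search.

Von Berg et al. (2026) study the reconstruction loss as a function of the scale. They prove that the RTN loss converges to a smooth Gaussian objective with a nondegenerate minimum. For GPTQ, they compare the curvature of that objective with the statistic

$$
C_{\rm sym}(\delta)=\frac{L(\hat s(1+\delta))+L(\hat s(1-\delta))-2L(\hat s)}{\delta^2},\tag{1}
$$

where $L$ is the GPTQ loss and $\hat s$ is the best scale on a grid. The two agree in magnitude at $\delta=0.05$, but the measured value depends on $\delta$.

This raises a question that no first-order limit can settle. *What does the GPTQ landscape look like near its minimum, and what does a search over it find?* We show that nearby scales act like different random seeds. The search selects a lucky seed, and (1) records that luck together with the curvature.

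**Paper Roadmap.** Section 2 discusses earlier work and Section 3 defines the algorithm. Section 4 states the theorems, and Section 5 applies them to (1). The appendix contains the proofs.

**Contributions.**

1. **A sharp threshold for chaos.** After a random rotation, the GPTQ codes decorrelate at scale separation $1/d$ (Theorem 1).
2. **A white-noise limit.** For Gaussian calibration data, we find the joint law of the losses at nearby scales and the asymptotics of their minimum (Theorem 2).
3. **The value of search.** We obtain the gain of grid search and of exhaustive search with sharp constants (Theorem 3), and the resulting bias of (1) (Corollary 1).

## 2 Related Work

**Layerwise post-training quantization.** Error bounds for GPTQ on a given grid appear in Chee et al. (2023), Zhang et al. (2025) and Chen et al. (2026). The last of these identifies GPTQ with Babai's algorithm. Li (2026) determines the limiting Cholesky pivots after a Haar rotation, which govern the high-rate loss. These results concern a single run. Irreproducibility of quantized builds is studied empirically in arXiv:2612.26652.

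**Scale selection.** Amboage et al. (2026) optimize the RTN scale exactly and use it as a surrogate for GPTQ. The theorems of von Berg et al. (2026) also concern RTN, with an error of order $1/\log d$. We know of no earlier theorem on the joint fluctuations of GPTQ at nearby scales or on the gain from searching over them.

**Chaos and extremes.** Tracking the distance between two copies of a random discrete system goes back to Derrida and Pomeau (1986); see Blumenfeld et al. (2019) for quantized networks. Selection among the solutions of a non-Lipschitz equation by small noise is the Peano phenomenon (Bafico and Baldi, 1982). Our extremes are those of the random energy model (Derrida, 1981).

We use the differential equation method (Wormald, 1995) and Lindeberg's method with a soft maximum (Chatterjee, 2005; Chernozhukov et al., 2013). Belloni and Oliveira (2018) adapt the latter to martingales. Bonifas and Dadush (2015) count the cells met by a random line through a fine subdivision, as we do in Appendix A.5.

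## 3 Notation and Preliminaries

**Notation.** Fix $B\ge2$ and put $M=2^{B-1}-1$. Let $\Pi_s$ be rounding to the nearest point of $s\{-M,\dots,M\}$. Its thresholds are $b_k(s)=(k+\frac12)s$ for $-M\le k<M$. The variables $Z,Z_0,Z_1,\dots$ are independent standard Gaussians, and $\mathcal E^\infty(s)=\mathbb E(Z-\Pi_sZ)^2$.

Throughout, $S\subset(0,\infty)$ is a compact interval. Constants $c,C>0$ may depend on fixed parameters, but not on $d$ or on the scales in $S$. We write $O(d^{-\infty})$ for a quantity that is $O(d^{-D})$ for every $D$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-\infty})$, uniformly in the deterministic scales involved.

**GPTQ.** Let $\vartheta\in\mathbb R^d$ be one output channel. Write the Hessian as $H=R^\top R$, with $R$ lower triangular and $R_{ii}>0$. At scale $s$, GPTQ computes for $i=1,\dots,d$

$$
m_i=\frac1{R_{ii}}\sum_{j<i}R_{ij}x_j,\qquad y_i=\vartheta_i+m_i,\qquad sn_i=\Pi_s(y_i),\qquad x_i=\vartheta_i-sn_i .\tag{2}
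$$

This is the usual algorithm in a fixed coordinate order, with $R^{-\top}$ the upper Cholesky factor of $H^{-1}$. We call $n(s)\in\mathbb Z^d$ the *code*. With $r_i=y_i-sn_i$, the normalized loss is

$$
L(s)=\frac{x^\top Hx}{\operatorname{tr}H}=\frac{\sum_iR_{ii}^2r_i^2}{\operatorname{tr}H}.
$$

## 4 Theoretical Results

We always assume (H1), together with either (H2) or (H3).

- **(H1)** $\vartheta\sim\mathcal N(0,\mathrm{Id}_d)$ is independent of $H$.
- **(H2)** $H=O^\top H_0O$ with $O$ Haar orthogonal. The matrix $H_0$ is deterministic. Its eigenvalues lie in $[1,\Lambda]$ and have empirical variance at least $\nu>0$.
- **(H3)** $H=XX^\top$, where $X\in\mathbb R^{d\times N_c}$ has i.i.d. $\mathcal N(0,1)$ entries and $N_c=d+\lfloor ad\rfloor$ for a fixed $a>0$.

Assumption (H2) idealizes incoherence processing. Some spectral spread is necessary, since GPTQ equals RTN when $H=\mathrm{Id}$. Assumption (H3) is the isotropic calibration model of von Berg et al. (2026), applied to a first layer with a proportional sample size.

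### 4.1 Chaos in the scale

**Theorem 1.** *Assume (H1) and (H2). For all $s,s'\in S$,*

$$
\mathbb P\big(n(s)\ne n(s')\big)\le Cd\,|s-s'|,\tag{3}
$$

$$
\mathbb P\big(\#\{i:n_i(s)\ne n_i(s')\}\le cd\big)\le Ce^{-cd|s-s'|}+Ce^{-c\sqrt d}.\tag{4}
$$

*Under (H3), the same bounds hold with $Ce^{-cd}$ added to (3).*

The mechanism is an avalanche. After $k$ disagreements, the feedback terms of the two runs differ by about $\sqrt{k/d}$. The next coordinate disagrees with a probability of that order. One early disagreement therefore grows to order $i^2/d$ disagreements over the next $i$ steps.

### 4.2 Fluctuations of the landscape

Assume (H3) from now on. For $v\ge0$ and $Y=Z+\sqrt v\,Z_0$, set

$$
f(s,v)=\mathbb E(Z-\Pi_sY)^2,\qquad g(s,v)=\mathbb E(Y-\Pi_sY)^2 .
$$

For fixed $s$, let $\phi(t,u)=f(s,\frac u{a+t})$ and $\psi(t,u)=\frac{a+t}{1+a}\,g(s,\frac u{a+t})$. Define functions $u,p$ on $[0,1]$, and the centering $\ell$, by

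$$
u'=\phi(t,u),\quad u(0)=0;\qquad p'=-\phi_u\,p-\psi_u,\quad p(1)=0;\qquad \ell(s)=\int_0^1\psi(t,u(t))\,dt .\tag{5}
$$

The partial derivatives are evaluated at $(t,u(t))$. Here $u(t)$ is the squared weight error accumulated after $td$ steps, divided by $d$. The function $p(t)$ is its marginal effect on the remaining loss.

To compare two runs, let $0\le z<4(a+t+u(t))$. Take a centered Gaussian pair $(Y,Y')$ with both variances equal to $1+\frac{u(t)}{a+t}$ and with $\mathbb E(Y-Y')^2=\frac z{a+t}$. Put $F(t,z)=\mathbb E(\Pi_sY-\Pi_sY')^2$, and consider

$$
z'=F(t,z),\qquad z(0)=0.\tag{6}
$$

The zero function solves (6) and describes identical runs. There is also a positive solution.

**Proposition 1.**

*(i) The function $\ell$ is real analytic and nonconstant on $(0,\infty)$, and it attains its infimum. For $a\ge a_0(B)$, its minimizer is unique and nondegenerate.*

*(ii) Equation (6) has exactly one solution $z$ that is positive on $(0,1]$. It satisfies $z\le2u$.*

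*(iii) With this solution, define for $j=1,2$*

$$
Y_j=Z+\sqrt{\tfrac{u(t)-z(t)/2}{a+t}}\,Z_0+\sqrt{\tfrac{z(t)/2}{a+t}}\,Z_j,\qquad
\xi_j(t)=\tfrac{a+t}{1+a}(Y_j-\Pi_sY_j)^2+p(t)(Z-\Pi_sY_j)^2 .
$$

*Then*

$$
\sigma(s)^2:=\frac12\int_0^1\mathbb E(\xi_1-\xi_2)^2\,dt>0,\qquad \sigma_0(s)^2:=\int_0^1\operatorname{Cov}(\xi_1,\xi_2)\,dt\ge0 .
$$

Write $\mathcal W(s)=\sqrt d\,(L(s)-\ell(s))$.

**Theorem 2.** *Assume (H1) and (H3), and fix $s_0>0$. Let $s_1,\dots,s_K$ be deterministic scales, depending on $d$, with $K\ge2$ and $\max_k|s_k-s_0|\to0$. Put $\mathrm{gap}=\min_{k\ne l}|s_k-s_l|$.*

*(i) If $K$ is fixed and $d\cdot\mathrm{gap}\to\infty$, then*

$$
(\mathcal W(s_k))_{k\le K}\ \Rightarrow\ \big(\sigma_0(s_0)Z_0+\sigma(s_0)Z_k\big)_{k\le K}.
$$

*(ii) If $K\to\infty$ and $\mathrm{gap}\ge\log^2d/d$, then*

$$
\min_{k\le K}\mathcal W(s_k)=-\big(\sigma(s_0)+o_{\mathbb P}(1)\big)\sqrt{2\log K}.
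$$

The noise amplitude is thus the same for scales $d^{-0.01}$ apart as for scales $d^{-0.99}$ apart. The condition in (i) is sharp. If $d|s-s'|\to0$, then $\mathcal W(s)-\mathcal W(s')\to0$ in probability, by (3) and (15) below.

**Remark 1.** RTN has no white-noise component. Its residual vectors $e,e'$ at scales $s,s'$ have i.i.d. centered coordinate pairs. Both $\mathbb E(e_1-e_1')^2$ and $\mathbb E(e_1^2-e_1'^2)^2$ are $O(|s-s'|)$. Expanding $(e-e')^\top H(e+e')$ bounds the variance of the loss difference, given $H$, by $C|s-s'|\,\|H\|_F^2/(\operatorname{tr}H)^2$. For bounded condition number this is $O(|s-s'|/d)$.

### 4.3 The value of scale search

Let $s_\star$ minimize $\ell$, and let $S$ contain $s_\star$ in its interior and no other minimizer. Let $2q$ be the order of the first nonzero derivative of $\ell$ at $s_\star$, and put $\beta_\star=1/(4q)$. A nondegenerate minimum has $\beta_\star=1/4$.

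We search over the grid $S_\gamma=S\cap d^{-\gamma}\mathbb Z$, or over the whole interval $S_\infty=S$.

**Theorem 3.** *Assume (H1) and (H3). For $\gamma\in(\beta_\star,\infty]$, put*

$$
\Delta_d=\sigma(s_\star)\sqrt{2\big(\min\{\gamma,1\}-\beta_\star\big)\frac{\log d}{d}} .
$$

*Then*

$$
L(s_\star)-\inf_{s\in S_\gamma}L(s)=(1+o_{\mathbb P}(1))\,\Delta_d .
$$

*Any $\hat s\in S_\gamma$ whose loss is within $1/d$ of this infimum satisfies $|\hat s-s_\star|=d^{-\beta_\star+o_{\mathbb P}(1)}$.*

In the nondegenerate case, the competitive scales fill a window of width about $d^{-1/4}$. This window holds about $d^{3/4}$ effectively independent trials. Refining the grid helps until the mesh reaches $1/d$, and gives nothing further at leading order.

## 5 Implications for Experiments

Let $\kappa_\star=s_\star^2\ell''(s_\star)$ be the scale-invariant curvature of the limiting GPTQ loss.

**Corollary 1.** *In Theorem 3, let $\beta_\star<\gamma<1$ and let $\hat s$ minimize $L$ on $S_\gamma$. If $\delta\to0$ and $\delta\ge\log^3d/d$, then*

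$$
C_{\rm sym}(\delta)=\kappa_\star+o_{\mathbb P}(1)+(2+o_{\mathbb P}(1))\frac{\Delta_d}{\delta^2}.
$$

*Within this range, $C_{\rm sym}(\delta)\to\kappa_\star$ in probability if and only if $\delta\,(d/\log d)^{1/4}\to\infty$.*

The bias is positive, so pooling rows does not remove it. It also increases when the search grid is refined. The combination $\frac13\big(4C_{\rm sym}(2\delta)-C_{\rm sym}(\delta)\big)$ cancels the leading bias and remains consistent when $\delta\asymp(\log d/d)^{1/4}$.

At $d=4096$ we have $(\log d/d)^{1/4}\approx0.21$, while von Berg et al. (2026) use windows from $0.02$ to $0.10$. This comparison ignores constants, and trained layers do not satisfy (H3). It suggests selection bias as a cause of their window dependence, which could be tested by regressing $C_{\rm sym}$ on $\delta^{-2}$. We have run no experiments.

## 6 Limitations and Future Work

Error compensation turns one changed rounding decision into a macroscopic change of the code. The resulting noise determines the gain of scale search and dominates narrow-window measurements of curvature.

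Theorem 1 allows general well-conditioned spectra, whereas Theorems 2 and 3 use the independent Cholesky entries available under (H3). Extending them to (H2) remains open. We do not treat Hadamard rotations, activation ordering or growing bit-width. The gain concerns the calibration loss, and we make no claim about held-out data.

## References

- J. Amboage, P. Monteagudo-Lago, I. Colbert, G. Franco, N. Fraser. Optimal post-training quantization scales and where to find them. arXiv:2606.10890, 2026.
- R. Bafico, P. Baldi. Small random perturbations of Peano phenomena. *Stochastics*, 1982.
- A. Belloni, R. I. Oliveira. A high dimensional central limit theorem for martingales, with applications to context tree models. Preprint, 2018.
- J. von Berg, M. Datres, C. Kneißl, G. Kutyniok. Scale sensitivity in low-bit post-training quantization: curvature of the quantization error landscape. arXiv:2609.37416, 2026.
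- Y. Blumenfeld, D. Gilboa, D. Soudry. A mean field theory of quantized deep networks. *NeurIPS*, 2019.
- N. Bonifas, D. Dadush. Short paths on the Voronoi graph and the closest vector problem with preprocessing. *SODA*, 2015.
- S. Chatterjee. A simple invariance theorem. Preprint, 2005.
- J. Chee, Y. Cai, V. Kuleshov, C. De Sa. QuIP: 2-bit quantization of large language models with guarantees. *NeurIPS*, 2023.
- J. Chen, Y. Shabanzadeh, E. Crnčević, T. Hoefler, D. Alistarh. The geometry of LLM quantization: GPTQ as Babai's nearest plane algorithm. *ICLR*, 2026.
- V. Chernozhukov, D. Chetverikov, K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.*, 2013.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, 1981.
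- B. Derrida, Y. Pomeau. Random networks of automata: a simple annealed approximation. *Europhys. Lett.*, 1986.
- E. Frantar, S. Ashkboos, T. Hoefler, D. Alistarh. GPTQ. arXiv:2210.17323, 2022.
- B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
- R. Li. How much does random rotation help GPTQ? arXiv:2611.01669, 2026.
- R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
- R. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 1954.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- N. Wormald. Differential equations for random processes and random graphs. *Ann. Appl. Probab.*, 1995.
- H. Zhang, S. Zhang, I. Colbert, R. Saab. Provable post-training quantization: theoretical analysis of OPTQ and Qronos. Preprint, 2025.
- The calibration forward is part of the artifact: build nondeterminism and calibration-execution sensitivity in weight-only LLM quantization. arXiv:2612.26652, 2026.

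# Appendix

## A Theory

### A.1 Known results

Besides the inequalities of Azuma, Gronwall and Paley–Zygmund, we use the following facts.

**(K1)** *Bartlett decomposition* (Muirhead, 1982). Under (H3), the entries $R_{ij}$, $j\le i$, are independent. They satisfy $R_{ij}\sim\mathcal N(0,1)$ for $j<i$ and $R_{ii}^2\sim\chi^2_{N_c-d+i}$.

**(K2)** Under (H3), all singular values of $X$ lie within $\sqrt d+t$ of $\sqrt{N_c}$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). Also, $\mathbb P(|\chi_k^2-k|\ge2\sqrt{kt}+2t)\le2e^{-t}$ (Laurent and Massart, 2000).

**(K3)** A 1-Lipschitz function of a uniform point of $\mathbb S^{d-1}$ deviates from its mean by more than $t$ with probability at most $2e^{-cdt^2}$. The sphere $\mathbb S^{k-1}$ has a net of at most $9^k$ points on which $\|A\|_{\rm op}\le2\max_v|v^\top Av|$ for every symmetric $A$ (Vershynin, 2018).

**(K4)** For a standard Gaussian pair with correlation $\varrho\in(-1,1)$, the derivative $\partial_\varrho\mathbb P(Y>b,Y'>b')$ equals the joint density at $(b,b')$ (Plackett, 1954).

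**(K5)** For $\Psi:\mathbb R^K\to\mathbb R$, put $\|\Psi\|_{(j)}=\sup_w\sum_{k_1,\dots,k_j}|\partial_{k_1}\cdots\partial_{k_j}\Psi(w)|$. The soft maximum $\operatorname{sm}_\lambda(w)=\lambda^{-1}\log\sum_ke^{\lambda w_k}$ is within $\lambda^{-1}\log K$ of $\max_kw_k$. It satisfies $\|\operatorname{sm}_\lambda\|_{(j)}\le6\lambda^{j-1}$ for $j=1,2,3$ (Chernozhukov et al., 2013).

### A.2 Proof of Theorem 1

In this subsection, $\delta=|s-s'|$ and primes refer to the run at $s'$. Let $k_i=\#\{j\le i:n_j\ne n_j'\}$.

**Reduction to (H2).** Under (H3), the law of $H$ is orthogonally invariant. By (K2), its eigenvalues lie in $[cd,Cd]$ except with probability $Ce^{-cd}$.

Split the rows of $X$ into halves $X_1,X_2$. The empirical variance of the eigenvalues is at least $d^{-1}\|X_2X_1^\top\|_F^2$. Given $X_1$, this stochastically dominates $d^{-1}\lambda_{\min}(X_1X_1^\top)\chi^2_{\lfloor d^2/4\rfloor}$. It is therefore at least $cd^2$, except with probability $Ce^{-cd}$.

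Multiplying $H$ by a constant does not change (2). After conditioning on the spectrum, we may thus assume (H2).

**The conditional law of the feedback.** Let $\Sigma=H^{-1}$, $P=\{1,\dots,i-1\}$ and $\bar P=\{i,\dots,d\}$. Since $R\Sigma=R^{-\top}$ is upper triangular, $R_{iP}\Sigma_{PP}+R_{ii}\Sigma_{iP}=0$. Hence

$$
m_i=-\Sigma_{iP}\Sigma_{PP}^{-1}x_P .
$$

Let $\mathcal G_{i-1}$ be generated by $\vartheta_P$, $\Sigma_{PP}$ and $(\Sigma^2)_{PP}$. These σ-fields increase with $i$. The first $i-1$ steps of both runs are $\mathcal G_{i-1}$-measurable, and so is

$$
\Gamma_P:=\Sigma_{P\bar P}\Sigma_{\bar PP}=(\Sigma^2)_{PP}-\Sigma_{PP}^2 .
$$

Conjugating $\Sigma$ by an orthogonal map of the coordinates in $\bar P$ preserves its law and fixes the generators of $\mathcal G_{i-1}$. So for any $\mathcal G_{i-1}$-measurable vector $w$, conditionally on $\mathcal G_{i-1}$,

$$
\Sigma_{iP}\Sigma_{PP}^{-1}w\ \overset{\rm law}=\ \|\Gamma_P^{1/2}\Sigma_{PP}^{-1}w\|\,\omega_i .\tag{7}
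$$

Here $\omega_i$ is a coordinate of a uniform point of $\mathbb S^{d-i}$. It satisfies $\mathbb E\omega_i^2=1/(d-i+1)$ and $\mathbb E\omega_i^4\le3(\mathbb E\omega_i^2)^2$. The norm in (7) is at most $\Lambda\|w\|$.

**Proof of (3).** Given $H$ and $\vartheta_P$, a disagreement at step $i$ requires $\vartheta_i$ to lie between $b_k(s)-m_i$ and $b_k(s')-m_i'$ for some $k$. This has probability at most $M(M\delta+|m_i-m_i'|)$.

If $k_{i-1}=0$, then $\|x_P-x_P'\|\le M\delta\sqrt d$. By (7), the first disagreement occurs at step $i$ with probability at most

$$
M^2\delta\Big(1+\Lambda\sqrt{d/(d-i+1)}\Big).
$$

Summing over $i$ gives $M^2(1+2\Lambda)d\delta$. ∎

Inequality (4) follows from the next lemma, which we also need later.

**Lemma 1.** *There is $\tau_0>0$ such that, for every $\tau\in(0,\tau_0]$ and with constants depending on $\tau$,*

$$
\mathbb P(k_{\lfloor\tau d\rfloor}\le cd)\le Ce^{-cd\delta}+Ce^{-c\sqrt d}.
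$$

*Proof.* **Step 1: a good event.** Let $\mu_j=\operatorname{tr}(\Sigma^j)/d$. The eigenvalues of $\Sigma$ lie in $[1/\Lambda,1]$, and $\mu_2-\mu_1^2\ge\nu':=\nu/\Lambda^4$.

Apply (K3) to the quadratic forms of $\Sigma$ and $\Sigma^2$, on a net in the first $\lfloor\tau_0d\rfloor$ coordinates. For $\tau_0\le\frac12$ small enough, the two leading blocks are within $\nu'/8$ of $\mu_1\mathrm{Id}$ and $\mu_2\mathrm{Id}$ in operator norm, except with probability $Ce^{-cd}$. Their leading sub-blocks inherit these bounds.

Let $\mathcal A_i\in\mathcal G_{i-1}$ be the event that $\Gamma_P\succeq\frac{\nu'}2\mathrm{Id}$ and $\|\vartheta_P\|^2\le2d$ at all steps up to $i$. Together with (K2), we obtain $\mathbb P(\mathcal A_i^c)\le Ce^{-cd}$ for $i\le\tau_0d$.

**Step 2: the disagreement rate.** Work on $\mathcal A_i$, with $i\le\tau_0d$. Then $\|x_P\|,\|x_P'\|\le C\sqrt d$. By (7), $m_i$ and $m_i'$ have bounded conditional second moments.

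Paley–Zygmund gives $\mathbb P(\omega_i^2\ge\frac1{2d})\ge\frac1{12}$. The norm in (7) is at least $\sqrt{\nu'/2}\,\|w\|$. Combining this with Chebyshev's inequality, with conditional probability at least $\frac1{24}$ we have

$$
|m_i|,|m_i'|\le C,\qquad |m_i-m_i'|\ge c\,\|x_P-x_P'\|/\sqrt d .
$$

The codes disagree if $\vartheta_i$ lies strictly between $\frac s2-m_i$ and $\frac{s'}2-m_i'$. They also disagree if it lies strictly between $-\frac s2-m_i$ and $-\frac{s'}2-m_i'$. Both intervals lie in a fixed compact set, and the longer has length $\frac\delta2+|m_i-m_i'|$.

If $\delta\le\min S/(2M)$, each earlier disagreement contributes at least $(\min S)^2/4$ to $\|x_P-x_P'\|^2$. Otherwise $\delta\ge c\sqrt{k_{i-1}/d}$ already. In either case,

$$
\mathbb P(k_i=k_{i-1}+1\mid\mathcal G_{i-1})\ge c\big(\delta+\sqrt{k_{i-1}/d}\big)\qquad\text{on }\mathcal A_i .\tag{8}
$$

**Step 3: growth.** Put $i_1=\lfloor\tau d/2\rfloor$ and $i_2=\lfloor\tau d\rfloor$. By (8), $\mathbb P(k_{i_1}=0,\ \mathcal A_{i_1})\le e^{-c\delta i_1}$.

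For $k\ge1$ we have $\sqrt{k+1}-\sqrt k\ge1/(3\sqrt k)$. So on $\mathcal A_i\cap\{k_{i-1}\ge1\}$, inequality (8) gives

$$
\mathbb E\big[e^{-\sqrt{k_i}}\mid\mathcal G_{i-1}\big]\le(1-c/\sqrt d)\,e^{-\sqrt{k_{i-1}}}.
$$

Iterating,

$$
\mathbb E\big[e^{-\sqrt{k_{i_2}}};\ k_{i_1}\ge1,\ \mathcal A_{i_2}\big]\le e^{-c(i_2-i_1)/\sqrt d}.
$$

Markov's inequality at the level $\sqrt{k_{i_2}}=c(i_2-i_1)/(2\sqrt d)$ completes the proof. ∎

### A.3 Proof of Proposition 1

**(i)** Put $V=1+v$. Since $\mathbb E[Z\mid Y]=Y/V$,

$$
f=1-\tfrac2V\,\mathbb E[Y\Pi_sY]+\mathbb E(\Pi_sY)^2,\qquad g=V-2\,\mathbb E[Y\Pi_sY]+\mathbb E(\Pi_sY)^2 .
$$

These expectations are finite sums of Gaussian integrals over half-lines. Hence $f$ and $g$ are analytic for $s>0$ and $v>-1$. Since $|\Pi_sy|\le2|y|$, we have $0\le f\le C(1+v)$ uniformly in $s$. So $u$ exists on $[0,1]$ and is bounded uniformly in $s$. Analytic dependence on parameters makes $\ell$ analytic.

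As $s\to0$ or $s\to\infty$, we have $f\to1$ and $g\to V$, uniformly for bounded $v$. Thus $u(t)\to t$ and $\ell\to\frac1{1+a}\int_0^1(a+2t)\,dt=1$.

For small $s$, we have $\mathbb E[Y\Pi_sY]\ge s/2$ and $\mathbb E(\Pi_sY)^2\le M^2s^2$. Along the trajectory this gives $f<1$ and $g<V$, so $u\le t$ and $\ell<1$. Hence $\ell$ is nonconstant and attains its infimum.

The equations for $u$ and $\ell$ depend smoothly on $1/a$ up to $1/a=0$, where $\ell=\mathcal E^\infty$. So $\ell\to\mathcal E^\infty$ in $C^2$ on compact sets as $a\to\infty$. The convergence is also uniform on $(0,\infty)$, because $v\le C/a$ and $|\sqrt{g(s,v)}-\sqrt{g(s,0)}|\le\sqrt v$.

The function $\mathcal E^\infty$ tends to 1 at both ends. It has a unique minimizer, which is nondegenerate (von Berg et al., 2026, Proposition 1). The same therefore holds for $\ell$ when $a$ is large.

**(ii)** Let $V=1+u(t)/(a+t)$. The pair defining $F(t,\zeta^2)$ has correlation $\cos\omega$, where

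$$
\omega=2\arcsin\frac{\zeta}{2\sqrt{(a+t)V}}.
$$

Away from the thresholds, $\Pi_sy=-Ms+s\sum_k\mathbf 1\{y>b_k\}$. By (K4),

$$
F(t,\zeta^2)=\frac{s^2}\pi\int_0^\omega\sum_{k,l}\exp\Big(-\frac{b_k^2+b_l^2-2b_kb_l\cos\alpha}{2V\sin^2\alpha}\Big)\,d\alpha .
$$

The terms with $k=l$ equal $\exp\big(-b_k^2/(V(1+\cos\alpha))\big)$. The others vanish to infinite order at $\alpha=0$. Hence

$$
G(t,\zeta):=\frac{F(t,\zeta^2)}{2\zeta}\quad\text{is smooth and positive up to }\zeta=0.\tag{9}
$$

Solutions of (6) that are positive for $t>0$ are exactly the squares of solutions of $\zeta'=G(t,\zeta)$, $\zeta(0)=0$. This gives local existence and uniqueness.

For small $t>0$, we have $z=O(t^2)<2u$, because $u'(0)>0$. While $z\le2u$, the pair defining $F$ can be realized as $(Y_1,Y_2)$. The errors $Z-\Pi_sY_j$ are i.i.d. given $(Z,Z_0)$, so their product has nonnegative mean. Thus $z'=F\le2\phi=2u'$. It follows that $2u-z$ stays positive and that the solution extends to $[0,1]$.

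**(iii)** Conditional independence also gives $\operatorname{Cov}(\xi_1,\xi_2)\ge0$ for every $t$. At $t=1$ we have $\xi_j=(Y_j-\Pi_sY_j)^2$. Since $z(1)>0$, these variables are conditionally independent and have no atoms. So $\mathbb E(\xi_1-\xi_2)^2>0$ at $t=1$, and by continuity also near $t=1$. ∎

### A.4 Proof of Theorem 2

Let $\mathcal F_i$ be generated by $\vartheta_1,\dots,\vartheta_i$ and the first $i$ rows of $R$. Put

$$
t_i=i/d,\qquad\rho_i=R_{ii}^2/d,\qquad u_i(s)=\frac1d\sum_{j\le i}x_j(s)^2 .
$$

By (K1), given $\mathcal F_{i-1}$ and $\rho_i$, the family $(m_i(s))_s$ is centered Gaussian and independent of $\vartheta_i$. Its covariance is

$$
\operatorname{Cov}(m_i(s),m_i(s'))=\frac1{d\rho_i}\sum_{j<i}x_j(s)x_j(s').\tag{10}
$$

Let $A_i=\{\sum_{j<i}\vartheta_j^2\le2d\}\in\mathcal F_{i-1}$. All these events hold w.o.p. On $A_i$ we have $u_{i-1}(s)\le C$, because $|x_j|\le|\vartheta_j|+Ms$.

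Since $|r_i|\le|y_i|$, on $A_i$ the variables $x_i^2$ and $\rho_ir_i^2$ have bounded conditional moments of each order. They exceed $\log^2d$ with conditional probability $O(d^{-\infty})$. For either of them, denoted by $\xi$, put

$$
\langle\xi\rangle=\mathbf 1_{A_i}\big(\min\{\xi,\log^2d\}-\mathbb E[\min\{\xi,\log^2d\}\mid\mathcal F_{i-1}]\big).
$$

The truncation changes conditional first and second moments by $O(d^{-\infty})$. With $p$ computed at scale $s$, define

$$
\eta_i(s)=\frac{\langle\rho_ir_i^2\rangle}{1+a}+p(t_i)\langle x_i^2\rangle,\qquad W(s)=\frac1{\sqrt d}\sum_{i=1}^d\eta_i(s).
$$

The $\eta_i$ are martingale differences bounded by $C\log^2d$, and $\mathbb EW(s)^2\le C$.

**Lemma 2.** *For each $s\in S$, w.o.p.,*

$$
\max_i|u_i-u(t_i)|\le\frac{C\log^3d}{\sqrt d},\qquad |W(s)|\le C\log^3d,\qquad|\mathcal W(s)-W(s)|\le\frac{C\log^6d}{\sqrt d}.
$$

*Proof.* Given $\mathcal F_{i-1}$ and $\rho_i$, the means of $x_i^2$ and $\rho_ir_i^2$ are $f(s,u_{i-1}/\rho_i)$ and $\rho_i\,g(s,u_{i-1}/\rho_i)$. On $A_i$, these functions of $\rho_i$ have bounded second derivatives on $[a/2,\infty)$. They are bounded on $(0,a/2)$, a range of probability at most $Ce^{-cd}$.

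Moreover, $\mathbb E\rho_i=a+t_i+O(1/d)$ and $\operatorname{Var}\rho_i=O(1/d)$. Taylor expansion therefore gives, w.o.p. and for all $i$,

$$
x_i^2=\phi(t_i,u_{i-1})+\langle x_i^2\rangle+O(\tfrac1d),\qquad
\frac{\rho_ir_i^2}{1+a}=\psi(t_i,u_{i-1})+\frac{\langle\rho_ir_i^2\rangle}{1+a}+O(\tfrac1d).\tag{11}
$$

By Azuma's inequality, all partial sums of the bracketed terms are $O(\sqrt d\log^3d)$ w.o.p. This proves the second claim. The first follows from (11) and Gronwall's inequality.

Write $D_i=u_i-u(t_i)$ and $\epsilon_d=\log^6d/d$. Linearizing (11) around $u$ gives

$$
d(D_i-D_{i-1})=\phi_uD_{i-1}+\langle x_i^2\rangle+O(\epsilon_d),
$$

$$
\frac1d\sum_i\frac{\rho_ir_i^2}{1+a}-\ell(s)=\frac1d\sum_i\Big(\psi_uD_{i-1}+\frac{\langle\rho_ir_i^2\rangle}{1+a}\Big)+O(\epsilon_d).\tag{12}
$$

Summation by parts and the equation for $p$ yield

$$
0=p(1)D_d-p(0)D_0=\frac1d\sum_i\big(p(t_i)\langle x_i^2\rangle-\psi_uD_{i-1}\big)+O(\epsilon_d).
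$$

So (12) equals $W(s)/\sqrt d+O(\epsilon_d)$. Finally, (K2) gives $\operatorname{tr}H=(1+a)d^2\big(1+O(\log d/d)\big)$ w.o.p., which proves the third claim. ∎

**Lemma 3.** *Let $I_d$ be intervals shrinking to $s_0$, and let $\varepsilon>0$. Uniformly in $s,s'\in I_d$, the following holds except with probability $C_\varepsilon e^{-c_\varepsilon d|s-s'|}+O(d^{-\infty})$. For all $i$, the covariance matrix of $(\eta_i(s),\eta_i(s'))$ given $\mathcal F_{i-1}$ is entrywise within $\varepsilon$ of that of $(\xi_1(t_i),\xi_2(t_i))$, computed at $s_0$.*

*Proof.* Put $z_i=\frac1d\sum_{j\le i}(x_j(s)-x_j(s'))^2$. By (10), the conditional Gaussian law of $(\vartheta_i,y_i(s),y_i(s'))$ depends continuously on $u_{i-1}(s)$, $u_{i-1}(s')$, $z_{i-1}$ and $\rho_i$.

Each $y_i$ has variance at least 1, so it avoids the thresholds almost surely. Mixed moments of this vector and its roundings are therefore continuous in these parameters and in $(s,s')$. On $A_i$, replacing $\rho_i$ by $a+t_i$ changes the conditional moments that we need by $o(1)$, uniformly.

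By Lemma 2 and uniform continuity, it suffices to prove $\max_i|z_i-z(t_i)|\le\varepsilon'$, for an arbitrary fixed $\varepsilon'>0$, with the stated probability.

Fix a small $\tau$, and intersect the following events:

- all the $A_i$, and the conclusions of Lemma 2 at $s$ and $s'$;
- the martingale part of $(z_i)$ stays below $d^{-1/3}$ in absolute value;
- $z_{\lfloor\tau d\rfloor}\ge c_\tau$.

The second holds w.o.p. by Azuma's inequality, since $0\le z_i-z_{i-1}\le C/d$. The third has the required probability by Lemma 1, since for large $d$ each disagreement adds at least $s_0^2/(4d)$ to $z_i$.

Suppose that, along a subsequence of $d$, the desired bound fails at some scales and some outcome in this intersection. The linear interpolations of $(z_i)$ are uniformly Lipschitz. A further subsequence therefore converges uniformly to a nondecreasing function $\tilde z$ with

$$
\tilde z\le4u,\qquad\tilde z(t)=\int_0^tF(t',\tilde z(t'))\,dt',\qquad\tilde z(\tau)>0 .
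$$

On $[0,\tau]$, both $\sqrt{\tilde z}$ and $\sqrt z$ are at most $C\sqrt\tau$. On $[\tau,1]$, both solve $\zeta'=G(t,\zeta)$. By (9), $G$ is Lipschitz in $\zeta$ on the compact set $\{0\le\zeta\le2\sqrt{u(t)}\}$. Gronwall's inequality gives $\|\tilde z-z\|_\infty\le C\sqrt\tau$, with $C$ independent of $\tau$. Choosing $\tau$ with $C\sqrt\tau<\varepsilon'$ gives a contradiction. ∎

**Proof of Theorem 2.** For large $d$ we have $K\le d$. By Lemma 2, we may replace $\mathcal W$ by $W$.

Let $\mathsf C(t)$ be the $K\times K$ matrix with diagonal entries $\operatorname{Var}\xi_1(t)$ and off-diagonal entries $\operatorname{Cov}(\xi_1(t),\xi_2(t))$. It is positive semidefinite, since this covariance lies between zero and the variance.

Take independent vectors $N_i\sim\mathcal N\big(0,\int_{t_{i-1}}^{t_i}\mathsf C\big)$, independent of everything else. Their sum $N$ has the law of $(\sigma_0Z_0+\sigma Z_k)_{k\le K}$.

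Replace the increments $d^{-1/2}(\eta_i(s_k))_k$ by $N_i$, starting from $i=d$. At step $i$, condition on $\mathcal F_{i-1}$ and $(N_j)_{j>i}$, and expand a test function $\Psi$ to third order. The linear terms vanish, and we obtain

$$
\big|\mathbb E\Psi\big((W(s_k))_k\big)-\mathbb E\Psi(N)\big|\le\mathrm{err}_d\,\|\Psi\|_{(2)}+\frac{C\log^6d}{\sqrt d}\,\|\Psi\|_{(3)},\tag{13}
$$

where

$$
\mathrm{err}_d=\mathbb E\max_{i,k,l}\Big|\mathbb E[\eta_i(s_k)\eta_i(s_l)\mid\mathcal F_{i-1}]-d\int_{t_{i-1}}^{t_i}\mathsf C_{kl}\Big|.
$$

The conditional covariances are bounded. Under either hypothesis, $K^2e^{-cd\cdot\mathrm{gap}}\to0$ for every $c>0$. Lemma 3 and a union bound thus give $\mathrm{err}_d\to0$. This proves (i).

For (ii), fix $A>1$. Choose a smooth $\varphi:\mathbb R\to[0,1]$ that vanishes within $2/A$ of $\sqrt2\,\sigma$ and equals 1 beyond distance $3/A$ from it. Set

$$
\Psi(w)=\varphi\big(\operatorname{sm}_\lambda(-w)/\sqrt{\log K}\big),\qquad\lambda=A\sqrt{\log K}.
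$$

By (K5), $\|\Psi\|_{(2)}\le C_A$ and $\|\Psi\|_{(3)}\le C_A\sqrt{\log K}$. So the right side of (13) tends to zero.

Since $\max_k(-N_k)/\sqrt{\log K}\to\sqrt2\,\sigma$ in probability, we have $\mathbb E\Psi(N)\to0$. Hence $\max_k(-W(s_k))/\sqrt{\log K}$ is within $4/A$ of $\sqrt2\,\sigma$ with probability tending to one. As $A$ is arbitrary, (ii) follows. ∎

### A.5 Proof of Theorem 3

To control a continuum of scales, we must account for codes that occur only on very short intervals. Put $h=d^{-4}$. Call $s$ *critical at step $i$* if

$$
|y_i(s)-b_k(s)|\le2h\log d\quad\text{for some }k,
$$

and *critical* if this happens at some step. The density of $\vartheta_i$ is below $\frac12$. So, given $\mathcal F_{i-1}$, criticality at step $i$ has probability at most $\pi_d:=4Mh\log d$. Write $\sigma=\sigma(s_\star)$.

**Lemma 4.** *Let $I_d=[s_\star-w_d,s_\star+w_d]$ with $\log^2d/d\le w_d\to0$, and let $\varepsilon\in(0,1)$. There is a random variable $\bar W=O_{\mathbb P}(1)$ such that $\widetilde W=W-\bar W$ satisfies*

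$$
\begin{aligned}
\mathbb P\big(\alpha\widetilde W(s)+\alpha'\widetilde W(s')\ge\lambda\big)&\le e^{-(1-\varepsilon)\lambda^2/(2\sigma^2)}+O(d^{-\infty}),\\
\mathbb P\big(-\widetilde W(s)\ge\lambda,\ s\text{ critical}\big)&\le2d\pi_d\,e^{-(1-\varepsilon)\lambda^2/(2\sigma^2)}+O(d^{-\infty}).
\end{aligned}\tag{14}
$$

*These bounds are uniform over $0\le\lambda\le\log d$, over $\alpha^2+\alpha'^2=1$, and over $s,s'\in I_d$. When $\alpha'\neq0$, we require $|s-s'|\ge\log^2d/d$.*

*Proof.* Take $\bar W=\frac1J\sum_{j=1}^JW(s_\star+2jw_d)$, with $J$ large and fixed. Write the combination under consideration as $d^{-1/2}\sum_i\tilde\eta_i$.

This is a combination of runs at mutual distance at least $\log^2d/d$. Its coefficients sum to zero, so the common covariance $\sigma_0^2$ cancels. Their squares sum to at most $1+2/J$. By Lemma 3, w.o.p.,

$$
\frac1d\sum_i\mathbb E[\tilde\eta_i^2\mid\mathcal F_{i-1}]\le\hat\sigma^2:=(1+3/J)\sigma^2 .
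$$

Put $\mu=\lambda/((1+1/J)\hat\sigma^2)$ and

$$
E_i=\exp\Big(\frac{\mu\tilde\eta_i}{\sqrt d}-\frac{(1+1/J)\mu^2}{2d}\,\mathbb E[\tilde\eta_i^2\mid\mathcal F_{i-1}]\Big).
$$

Since $\mu\tilde\eta_i/\sqrt d\to0$ uniformly, for large $d$ we have $E_i\le2$ and $\mathbb E[E_i\mid\mathcal F_{i-1}]\le1$. Conditioning successively from the last step gives

$$
\mathbb E\prod_jE_j\le1,\qquad\mathbb E\Big[\prod_jE_j\,;\ s\text{ critical at step }i\Big]\le2\pi_d .
$$

If the combination is at least $\lambda$ and the variance bound holds, then $\prod_jE_j\ge\exp\big(\lambda^2/(2(1+1/J)\hat\sigma^2)\big)$. Markov's inequality, with a sum over $i$ in the second case, proves (14) once $J$ is large. ∎

Let $T$ be the set of points of $h\mathbb Z$ within $3/d$ of $S$. Call a point of $T$ *marked* if it is critical or belongs to $d^{-1}\mathbb Z$.

**Lemma 5.** *With probability tending to one, every $s\in S$ is within $2/d$ of a marked point $\bar s$ with $n(\bar s)=n(s)$ and $|\mathcal W(s)-W(\bar s)|\le1$.*

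*Proof.* Let $s\in T$. If the runs at $s$ and $s'$ agree before step $i$, then

$$
y_i(s')-y_i(s)=-(s'-s)\,R_{ii}^{-1}\sum_{j<i}R_{ij}n_j(s).
$$

Given $\mathcal F_{i-1}$ and $\rho_i$, this slope is Gaussian with variance at most $M^2/\rho_i$. So w.o.p. all these slopes, for $s\in T$ and $i\le d$, are at most $\log d$ in absolute value. The thresholds have slopes at most $M$. For large $d$ we conclude:

$(*)$ If $s\in T$, $|s'-s|\le h$, and the two codes first differ at step $i$, then $s$ is critical at step $i$.

The probability that some point of $T$ is critical at two different steps is at most $|T|d^2\pi_d^2\to0$. Exclude this event.

We claim that every code in a cell $[s,s+h]$ is the code of an endpoint. Let $i$ be the first coordinate that is nonconstant on the cell. Then $y_i$ is affine there, so $y_i(s')/s'$ and $n_i(s')$ are monotone. The endpoint codes therefore first differ at step $i$, and both endpoints are critical at that step.

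Any threshold crossed lies within $2h\log d$ of $y_i(s)$, so only one is crossed. Each point of the cell thus agrees through step $i$ with one endpoint. By $(*)$, a later disagreement would make that endpoint critical twice. This proves the claim.

Given any $s\in S$, move to an endpoint of its cell with the same code. Then move left along $T$ until reaching $d^{-1}\mathbb Z$, or until the next move would change the code. By $(*)$, the point $\bar s$ reached is marked, and it is within $2/d$ of $s$.

By (K2), w.o.p. $\|H\|_{\rm op}/\operatorname{tr}H\le C/d$ and $\|\vartheta\|^2\le2d$. On this event,

$$
n(s)=n(\bar s)\ \Longrightarrow\ |L(s)-L(\bar s)|\le\frac Cd\,\|x(s)-x(\bar s)\|\,\|x(s)+x(\bar s)\|\le C|s-\bar s|.\tag{15}
$$

Since $\ell$ is Lipschitz near $S$, Lemma 2 at the polynomially many points of $T$ finishes the proof. ∎

**Proof of Theorem 3.** Put $\bar\gamma=\min\{\gamma,1\}$ and $I^\beta=[s_\star-d^{-\beta},s_\star+d^{-\beta}]$. We first show that, for $0<\beta<\bar\gamma$,

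$$
\inf_{S_\gamma\cap I^\beta}\mathcal W=-(\sigma+o_{\mathbb P}(1))\sqrt{2(\bar\gamma-\beta)\log d}.\tag{16}
$$

For $\gamma<1$, this is Theorem 2(ii). For $\gamma\ge1$, the set $S_\gamma\cap I^\beta$ contains $d^{1-\beta-o(1)}$ points with gaps at least $\log^2d/d$. Theorem 2(ii) then gives the upper bound in (16).

For the lower bound, apply Lemma 4 with $w_d=2d^{-\beta}$. Up to $O(d^{-\infty})$, the expected number of marked points of $I_d$ with $-\widetilde W\ge\lambda$ is at most

$$
C\big(d^{1-\beta}+d^{4-\beta}\cdot d\pi_d\big)e^{-(1-\varepsilon)\lambda^2/(2\sigma^2)}\le Cd^{1-\beta}\log d\;e^{-(1-\varepsilon)\lambda^2/(2\sigma^2)}.
$$

This tends to zero for $\lambda^2=2\sigma^2(1-\beta+\varepsilon)\log d/(1-\varepsilon)$. Lemma 5 transfers the bound to all of $I^\beta$. Since $\bar W=O_{\mathbb P}(1)$ and $\varepsilon$ is arbitrary, (16) follows.

Lemmas 2 and 5 also give $\sup_S|\mathcal W|\le C\log^3d$ with probability tending to one. Moreover, $\ell(s)-\ell(s_\star)\asymp|s-s_\star|^{2q}$ on $S$. We now use (16) on both sides of $\beta_\star$.

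If $\beta<\beta_\star$, then $\sqrt d(\ell-\ell(s_\star))\ge cd^{1/2-2q\beta}\gg\log^3d$ on $S\setminus I^\beta$. Hence

$$
\sqrt d\Big(\inf_{S_\gamma}L-\ell(s_\star)\Big)\ge-(\sigma+o_{\mathbb P}(1))\sqrt{2(\bar\gamma-\beta)\log d}.
$$

If $\beta_\star<\beta<\bar\gamma$, then $\sqrt d(\ell-\ell(s_\star))\to0$ uniformly on $I^\beta$, and (16) gives the reverse inequality. Letting $\beta\to\beta_\star$ from each side yields

$$
\inf_{S_\gamma}L=\ell(s_\star)-(1+o_{\mathbb P}(1))\Delta_d .\tag{17}
$$

Since $L(s_\star)=\ell(s_\star)+O_{\mathbb P}(d^{-1/2})$, this proves the first assertion.

For $\beta<\beta_\star$, the losses on $S\setminus I^\beta$ exceed $\ell(s_\star)$. For $\beta_\star<\beta<\bar\gamma$, equation (16) shows that the losses on $S_\gamma\cap I^\beta$ exceed (17) by a fixed multiple of $\Delta_d$. Both statements hold with probability tending to one, and together they locate $\hat s$. ∎

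### A.6 Proof of Corollary 1

Split $L=\ell+\mathcal W/\sqrt d$ in (1). Since $\hat s\to s_\star$ in probability and $\delta\to0$, the contribution of $\ell$ is $\kappa_\star+o_{\mathbb P}(1)$.

Put $\lambda_d=\sigma\sqrt{2\log d}$ and $A=\sqrt{\gamma-\beta_\star}$, so that $\sqrt d\,\Delta_d=A\lambda_d$. Because $\ell(\hat s)\ge\ell(s_\star)$, equation (17) gives $\mathcal W(\hat s)\le-(A-o_{\mathbb P}(1))\lambda_d$. Equation (16) with $\beta\uparrow\beta_\star$ gives the matching lower bound. Thus

$$
\mathcal W(\hat s)=-(A+o_{\mathbb P}(1))\lambda_d .
$$

It remains to prove that $\mathcal W(\hat s(1\pm\delta))=o_{\mathbb P}(\lambda_d)$.

Fix $b>0$, a small $\varepsilon>0$ and $\beta<\beta_\star$. Apply Lemma 4 with $w_d=d^{-\beta}+2s_\star\delta$. For $s\in S_\gamma\cap I^\beta$ and $s'=s(1\pm\delta)$, take $(\alpha,\alpha')$ proportional to $(-(A-\varepsilon),b)$ and then to $(-(A-\varepsilon),-b)$. This gives

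$$
\mathbb P\big(\widetilde W(s)\le-(A-\varepsilon)\lambda_d,\ |\widetilde W(s')|\ge b\lambda_d\big)\le2d^{-(1-\varepsilon)((A-\varepsilon)^2+b^2)}+O(d^{-\infty}).
$$

There are $O(d^{\gamma-\beta})$ such pairs. Choose $\varepsilon$ small and $\beta$ close to $\beta_\star$, so that

$$
(1-\varepsilon)\big((A-\varepsilon)^2+b^2\big)>\gamma-\beta .
$$

Then, with probability tending to one, no pair satisfies both inequalities.

With probability tending to one, $\hat s$ lies in $I^\beta$ and satisfies the first inequality. Hence $|\widetilde W(\hat s(1\pm\delta))|<b\lambda_d$. Lemma 2 applies simultaneously at all these deterministic points, and $\bar W=O_{\mathbb P}(1)$. Since $b$ is arbitrary, the claim follows. ∎
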